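# Limits of Efficiency Recovery beyond Affine Supply Function Bidding under Uncertain Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the efficiency recovery mechanism of Lin, Wang and You extends beyond linear supply function bidding when one bid must serve an uncertain demand. Costs are strongly convex with Lipschitz marginal costs. A dispatch is called efficient if it has the least expected cost among those that the bid format can produce. We show that their subsidy formula, unchanged, yields efficient Nash equilibria with affine bids.

We then prove a barrier beyond affine bids. Take at least three firms and any analytic, tame (o-minimal) format that is not affine after a relabeling of prices. Let demand take a finite but sufficiently large number of values. Guaranteeing that equilibria exist and are all within $\varepsilon$ of efficiency then takes $\Theta(\varepsilon^{-1/2})$ bits of messages, whatever subsidies are used, against $O(\log(1/\varepsilon))$ bits for affine bids. No tame game with finitely many real messages achieves $\varepsilon=0$. Both conclusions also hold for two-segment piecewise linear offers with just three firms and three demand levels. The main tool is a rigidity theorem: with three or more firms, an analytic format whose dispatches form a flat set is affine.

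## 1. Introduction

Firms bid supply functions, rather than quantities, because they must commit before demand is known [2]. Markets restrict these functions to a *format* with a few parameters, such as linear, affine or piecewise linear curves [3]. Strategic firms distort their bids, so the market may miss even the best dispatch that its format allows.

For known demand this loss is well understood. [4] characterizes the Nash equilibrium of linear supply function bidding and bounds its inefficiency. Lin, Wang and You [1] remove the loss with a subsidy or tax computed from market quantities. They note that this avoids the disclosure required by the Vickrey–Clarke–Groves (VCG) mechanism, and suggest that the idea applies beyond linear bids. Their payment is a Groves payment for the quadratic costs implied by the bids. It is therefore a relative of the scalar-bid VCG mechanisms of [5, 6], which are efficient for broad classes of formats. [7] studies the budget of such mechanisms.

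Under uncertainty, the closest results concern neighboring models. [8] handles random capacity in a proportional allocation game by reducing it to a deterministic game in shares. [9] proves that a stock market with multiplicative uncertainty is efficient among the allocations it can produce. [10] shows that such constrained efficiency generically fails in incomplete markets with several goods, and [11] proves generic inefficiency for smooth games. In the message space model of [12], [13] shows that increasing returns rule out finite-dimensional efficient mechanisms, and [14] develops communication lower bounds for allocation problems.

We show that the obstruction of [13] appears even with strongly convex costs, one good and a fixed number of demand levels. Its source is the bid format. There are three contributions.

*1.* The formula of [1] recovers efficiency for affine bids without knowledge of the demand distribution (Theorem 3.1).

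*2.* With at least three firms, every non-affine tame analytic format has a curved set of dispatches once there are enough demand levels (Theorem 4.1 and Proposition 4.3). Piecewise linear offers with two or more segments do too (Corollary 5.1).

*3.* For finitely supported demand, one curved point forces every mechanism to use $\Omega(\varepsilon^{-1/2})$ bits. This is the order needed to disclose entire cost functions (Theorem 4.4). For demand with infinite support, we prove a separate impossibility for smooth payments that depend on the bids alone (Theorem 4.6).

The exchange argument in Theorem 4.4 is the standard one of [12–14], and Theorem 4.6 uses transversality as in [10, 11]. To our knowledge, the rigidity theorem and the construction of hard convex costs from curvature are new.

Section 2 sets up the model. Section 3 treats affine bids, and Section 4 proves the lower bounds. Section 5 works out particular formats, and Section 6 concludes.

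## 2. Preliminaries

### 2.1 System Model

Firms $i=1,\dots,n$, with $n\ge2$, bid before an inelastic demand $d$ is drawn from a distribution $\mu$. The support of $\mu$ has at least two points and is a compact subset of an open interval $D\subseteq(0,\infty)$. Equivalently, one bid serves several periods weighted by $\mu$.

For $\Lambda\ge1$, let $\mathcal C_\Lambda$ be the set of differentiable costs $C:\mathbb R\to\mathbb R$ with
$$C(0)=0,\qquad 0\le C'(0)\le\Lambda,\qquad \frac1\Lambda\le\frac{C'(x)-C'(y)}{x-y}\le\Lambda\quad(x\ne y).$$
For large $\Lambda$, this includes the quadratic costs of [1]. Negative supply is read as a purchase. It can occur with affine bids, but not with the formats of Section 5.

**Definition 2.1.** A *format* is a function $S:\Theta\times I\to\mathbb R$, where $\Theta\subseteq\mathbb R^k$ is open and connected and $I$ is an open interval. Each $S(\theta,\cdot)$ is continuous and strictly increasing. For every bid profile $\boldsymbol\theta\in\Theta^n$ and every $d\in D$, some price $p=p(\boldsymbol\theta,d)$ solves $\sum_iS(\theta_i,p)=d$. The resulting *dispatch* is
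$$q_i(\boldsymbol\theta,d)=S(\theta_i,p(\boldsymbol\theta,d)).$$
The format is

1. *affine* if $S(\theta,p)=a(\theta)+b(\theta)\psi(p)$ for some functions $a,b,\psi$;
2. *analytic* if $S$ is real analytic and $S_p:=\partial S/\partial p>0$;
3. *tame* if $S$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

Tame functions include everything built in finitely many steps from arithmetic, powers, exponentials, logarithms, case distinctions, and analytic functions restricted to compact boxes. Sets defined from tame objects by first-order formulas are tame. We use three standard facts [15].

- **(T1)** The members of a tame family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.
- **(T2)** A tame set is a finite disjoint union of tame $C^1$ submanifolds, and its dimension is the largest of theirs. A nonempty tame set $A$ satisfies $\dim(\bar A\setminus A)<\dim A$.
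- **(T3)** A tame correspondence with nonempty values has a tame selection. Tame injections preserve dimension.

For an analytic format, define
$$\omega_i:=\frac{\partial q_i}{\partial d}=\frac{S_p(\theta_i,p)}{\sum_jS_p(\theta_j,p)}\in(0,1),\qquad V_\theta:=\{\partial_\xi S(\theta,\cdot):\xi\in\mathbb R^k\}.$$
Suppose firm $i$ moves its bid in direction $\xi$, and put $\sigma=\partial_\xi S(\theta_i,\cdot)$. Differentiating the clearing condition gives
$$\partial_\xi q_i=(1-\omega_i)\,(\sigma\circ p),\qquad \partial_\xi q_j=-\omega_j\,(\sigma\circ p)\quad(j\ne i).\tag{1}$$

An analytic format is affine exactly when all its dispatches are affine in $d$. Indeed, an affine format has constant $\omega_i$. Conversely, if $\omega_1/\omega_2$ is constant in $d$, then $S_p(\theta_1,\cdot)$ and $S_p(\theta_2,\cdot)$ are proportional on an interval, and hence on $I$.

### 2.2 Efficiency and Equilibrium

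The social cost of a dispatch is $\Phi(q)=\mathbb E\sum_iC_i(q_i(d))$. A bid profile, or its dispatch $q$, is *$\varepsilon$-efficient* if
$$\Phi(q)\le\inf_{\boldsymbol\theta\in\Theta^n}\Phi\big(q(\boldsymbol\theta,\cdot)\big)+\varepsilon.\tag{2}$$
It is *efficient* if this holds with $\varepsilon=0$. No subsidy can improve on this benchmark while the clearing rule is kept.

We allow mechanisms of the general kind introduced in [12].

**Definition 2.2.** A *mechanism* consists of a set $X$ of message profiles, an outcome map $X\to\Theta^n$, and sets $X_i(C_i)\subseteq X$ of profiles that firm $i$ accepts when its cost is $C_i$. Its *equilibria* are the elements of $\bigcap_iX_i(C_i)$. It uses $\log_2|X|$ *bits*. It is *$\varepsilon$-efficient on $\mathcal C_\Lambda$* if, for every cost profile in $\mathcal C_\Lambda^n$,

1. an equilibrium exists;
2. every equilibrium has an $\varepsilon$-efficient outcome.

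Any bidding game with arbitrary side messages, subsidies and taxes is such a mechanism. A firm accepts the profiles at which its strategy is a best response, and the equilibria are the pure Nash equilibria. The design may depend on $\mu$. A *tame game* is one whose strategy sets are tame subsets of Euclidean spaces and whose outcome map and expected payments are tame.

Lower bounds in this model apply to all such games. Our upper bounds on bits use acceptance tests, which we do not claim to be exact best-response conditions. Asymptotic constants may depend on $n$, $\mu$, $\Lambda$ and the format.

## 3. Efficient Nash Equilibrium with Affine Bids

The mechanism of [1] pays firm $i$ its revenue $pq_i$ plus
$$\Delta\pi_i=\frac{q_i^2-\phi d^2}{2\sum_{j\ne i}b_j},\tag{3}$$
where $b_j$ is the slope of firm $j$'s bid and $\phi$ is a constant. We settle (3) at the realized demand, so the market need not know $\mu$.

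For linear bids $q_i=b_ip$, uncertainty can be removed as in [8]. Expected profits equal the profits in the deterministic game with demand $\bar d=(\mathbb Ed^2)^{1/2}$ and costs $x\mapsto\mathbb E\,C_i(xd/\bar d)$. The theorem of [1] then gives existence and efficiency whenever two firms are active at the optimum. The same formula also accommodates an intercept.

**Theorem 3.1.** *Let firms bid $q_i=a_i+b_ip$ with $a_i\in\mathbb R$, $b_i>0$ and $I=\mathbb R$.*

*(a) Under (3), for every $\mu$, every $\phi$ and all costs in $\mathcal C_\Lambda$, a Nash equilibrium exists and every Nash equilibrium is efficient.*

*(b) Some $\varepsilon$-efficient mechanism on $\mathcal C_\Lambda$ uses $O(\log(1/\varepsilon))$ bits.*

*Proof:* Let $L=\operatorname{span}\{1,d\}\subseteq L^2(\mu)$, and let $\Pi$ be the orthogonal projection onto $L$.

Fix the rivals of firm $i$, and write $A=\sum_{j\ne i}a_j$ and $B=\sum_{j\ne i}b_j$. Then $p=(d-A-q_i)/B$, and the firm can obtain exactly those $q_i\in L$ whose slope lies in $(0,1)$. Its expected profit is
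$$\mathbb E\left[\frac{2(d-A)q_i-q_i^2-\phi d^2}{2B}-C_i(q_i)\right].$$
This is concave in $q_i$, with gradient $e_i:=p-\Pi C_i'(q_i)$. Hence a profile is a Nash equilibrium exactly when every $e_i$ vanishes.

Let $q$ and $q+v$ be two dispatches. Since $v_i\in L$ and $\sum_iv_i=0$, strong convexity gives
$$\Phi(q+v)-\Phi(q)\ge\sum_i\left(-\langle e_i,v_i\rangle+\frac{\|v_i\|^2}{2\Lambda}\right)\ge-\frac\Lambda2\sum_i\|e_i\|^2.\tag{4}$$
So every Nash equilibrium is efficient.

For existence, minimize the strongly convex function $\Phi$ over all $q\in L^n$ with $\sum_iq_i=d$. At the minimum, the functions $\Pi C_i'(q_i)$ equal a common $p\in L$. Let $s_i$ be the slope of $q_i$, and let $d'$ be an independent copy of $d$. The slope of $p$ is
$$\frac{\mathbb E\big[(C_i'(q_i(d))-C_i'(q_i(d')))(d-d')\big]}{\mathbb E(d-d')^2}=h_is_i\quad\text{for some }h_i\in[1/\Lambda,\Lambda].$$
Set $b_i=1/h_i$. Then $a_i:=q_i-b_ip$ is constant. These bids clear at $p$ and make every $e_i$ vanish, which proves (a).

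For (b), the optimum costs no more than the equal split, and $C_i(x)\ge x^2/(2\Lambda)-\Lambda|x|$. This bounds $q_i$, and hence $p$ and $a_i$, uniformly over $\mathcal C_\Lambda^n$. The equilibria just constructed therefore lie in a fixed compact box in $\Theta^n$. On this box, $e_i$ is Lipschitz in the bids, uniformly in $C_i$.

Let $X$ be a grid in the box with mesh $c\sqrt\varepsilon$. Let firm $i$ accept when $\|e_i\|^2\le2\varepsilon/(n\Lambda)$. For small $c$ an equilibrium always exists, and (4) shows that every equilibrium is $\varepsilon$-efficient. $\square$

## 4. Limits of Efficiency Recovery

### 4.1 Flat or Curved?

The proof above uses the fact that affine dispatches fill an open part of an affine space of functions. We first show that this property singles out affine bids.

**Theorem 4.1.** *Let $n\ge3$ and let the format be analytic. Suppose the set $\mathcal Q=\{q(\boldsymbol\theta,\cdot):\boldsymbol\theta\in\Theta^n\}$ of functions on $D$ has a finite-dimensional affine hull, and has nonempty interior in that hull. Then the format is affine.*

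*Proof:* **Step 1: The hull.** Equal bids give the equal split $q^0=(d/n,\dots,d/n)$. Write the hull as $q^0+T$. The space $T$ is invariant under permutations of the firms. Define
$$W=\{w:(w,-w,0,\dots,0)\in T\},\qquad r=\dim W.$$
If $v\in T$, subtracting the vector obtained by swapping coordinates $i$ and $j$ shows that $v_i-v_j\in W$. Since $\sum_jv_j=0$, it follows that $v_i=\frac1n\sum_j(v_i-v_j)\in W$. Together with symmetry, this gives
$$T=\Big\{v\in W^n:\sum_iv_i=0\Big\},\qquad\dim T=(n-1)r.$$
Let $U$ be the span of the constant function $1$ and the derivatives of the elements of $W$, and put $u=\dim U$. Then $r-1\le u\le r+1$, and every $\omega_i$ lies in $U$. If $u=1$, all dispatches are affine and we are done. Suppose that $u\ge2$.

**Step 2: An upper bound on products.** Let $k_0=\max_\theta\dim V_\theta$. By analyticity, this maximum is attained on an open dense set. By Sard's theorem, the map $\Theta^n\to q^0+T$ is a submersion somewhere. Choose a nonempty open set $O$ on which it is a submersion and all $V_{\theta_i}$ have dimension $k_0$. Equation (1) bounds its rank by $nk_0$, so
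$$k_0\ge r-r/n.$$

Derivatives of the dispatch with respect to bids lie in $T$. Hence (1) also gives
$$\omega_j\,(V_{\theta_i}\circ p)\subseteq W\qquad(j\ne i).\tag{5}$$
Composition with $p$ is injective on analytic functions. Thus $\omega_1\omega_2(V_{\theta_3}\circ p)$ is a $k_0$-dimensional subspace of both $\omega_1W$ and $\omega_2W$. On $O$ we obtain
$$\dim(\omega_1W+\omega_2W)\le2r-k_0\le r+r/n.$$

Because $n\ge3$, the pair $(q_1-d/n,\,q_2-d/n)$ fills an open subset of $W^2$ as $\boldsymbol\theta$ ranges over any nonempty open subset of $O$. The pairs $(t_1\omega_1,t_2\omega_2)$ with $t_1,t_2>0$ therefore fill an open subset of $U^2$.

For $(f,g)\in U^2$, an upper bound on $\dim(fW+gW)$ is the vanishing of minors that are polynomial in $(f,g)$. Our bound holds on an open set, so it holds on all of $U^2$. In particular,
$$\dim(W+fW)\le r+r/n\qquad\text{for all }f\in U.\tag{6}$$

**Step 3: A lower bound on products.** Choose a point of $D$ where the Wronskians of $W$ and $U$ are nonzero. There $W$ contains functions with each vanishing order $0,\dots,r-1$, and some $f\in U$ has order $u-1$. Since $u-1\le r$, the space $W+fW$ realizes every order $0,\dots,r+u-2$. Hence
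$$\dim(W+fW)\ge r+u-1.\tag{7}$$
Combining (6) and (7) gives
$$3(u-1)\le n(u-1)\le r\le u+1.$$
This leaves only $u=2$ and $n=r=3$. In that case $k_0\ge2$.

**Step 4: The remaining case.** Let $Z=\{g\in W:gU\subseteq W\}$. By (7), $Z\ne W$, so $\dim Z\le2$.

By the openness noted in Step 2, we may shrink $O$ to a product $O_1\times O_2\times O_3$ on which $\omega_1,\omega_2,\omega_3$ are pairwise linearly independent. Any two of them then span $U$. Since $1\in U$, (5) gives $V_{\theta_i}\circ p\subseteq Z$, and dimensions force equality.

Therefore $V_{\theta_1}=V_{\theta_2}=V_{\theta_3}$ throughout the product, so these spaces equal one fixed space $V$. By analyticity, $V_\theta\subseteq V$ for all $\theta\in\Theta$. Integrating along a path in $\Theta$ gives $S(\theta_1,\cdot)-S(\theta_2,\cdot)\in V$. Consequently $q_1-q_2\in V\circ p=Z$ on $O$. But $q_1-q_2$ fills an open subset of $W$, a contradiction. $\square$

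We now pass to finitely many demand levels $d_1<\dots<d_m$ in $D$. Put
$$Q(\boldsymbol\theta)=\big(q_i(\boldsymbol\theta,d_s)\big)_{i,s},\qquad M=Q(\Theta^n)\subseteq\mathbb R^{nm}.$$

**Definition 4.2.** A point $\bar q\in M$ is *curved* if $M$ coincides near $\bar q$ with an analytic submanifold whose second fundamental form at $\bar q$ is nonzero.

**Proposition 4.3.** *Let $n\ge3$ and let the format be analytic, tame and not affine. There is an $m_0$ such that $M$ has a curved point for every choice of $m\ge m_0$ demand levels.*

*Proof:* The linear combinations of $nk+2$ functions of the form $q_i(\boldsymbol\theta,\cdot)$ form a tame family of analytic functions. By (T1), there is an $m_0$ such that any member with $m_0$ zeros vanishes identically. Take $m\ge m_0$.

Let $\rho\le nk$ be the maximal rank of $Q$. The constant rank theorem gives a $\rho$-dimensional analytic submanifold $M'\subseteq M$. Sard's theorem, applied to coordinate projections of $Q$, gives $\dim M\le\rho$. By (T2), $M$ is locally a $\rho$-dimensional manifold outside a closed tame set of smaller dimension. We may thus shrink $M'$ so that it is connected and open in $M$.

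Suppose no point of $M'$ is curved. Then $M'$ is open in a $\rho$-dimensional affine subspace $A$. The set $Q^{-1}(M')$ is open, so analyticity gives $M\subseteq A$.

Choose $\boldsymbol\theta^0,\dots,\boldsymbol\theta^\rho$ whose images affinely span $A$. Every $Q(\boldsymbol\theta)$ is a unique affine combination of these images. By the choice of $m_0$, the same combination expresses $q(\boldsymbol\theta,\cdot)$ on all of $D$. Evaluation at the demand levels therefore identifies the affine hull of $\mathcal Q$ with $A$, and $\mathcal Q$ with $M$. Since $M$ has interior in $A$, Theorem 4.1 makes the format affine, a contradiction. $\square$

### 4.2 A Lower Bound for All Mechanisms

The main result converts curvature into a need for information.

**Theorem 4.4.** *Let $\mu$ have finite support $d_1<\dots<d_m$, and suppose $M$ has a curved point. For every sufficiently large $\Lambda$:*

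*(a) The least number of bits used by an $\varepsilon$-efficient mechanism on $\mathcal C_\Lambda$ is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

*(b) If the format is tame, no tame game is efficient on $\mathcal C_\Lambda$, whatever the dimension of its strategy sets.*

*Both lower bounds hold even if the mechanism is only required to work when the infimum in (2) is attained.*

*Proof:* We first cancel the convexity of the costs against the curvature of $M$, which produces a whole curve of optima. Two firms then place offsetting perturbations along this curve.

Let $\bar q$ be curved, and use coordinates $z=q-\bar q$, indexed by pairs $e=(i,s)$. On $M$ we have $\sum_iz_{is}=0$ for every $s$. Write $\mu_s$ for the probability of $d_s$.

**Step 1: One degenerate direction.** Let $\mathrm{II}$ be the second fundamental form at $z=0$. Choose a normal vector $\nu$ such that the form $\langle\nu,\mathrm{II}(w,w)\rangle$ on the tangent space has least eigenvalue $-1$. Then $\langle\nu,\mathrm{II}(w,w)\rangle+|w|^2$ is positive semidefinite and has a nonzero kernel.

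Choose a nonzero $v$ of minimal support in that kernel. Put $h_e=1$ on the support of $v$ and $h_e=2$ elsewhere, and define
$$F(z)=\sum_e\big(\nu_ez_e+\tfrac12h_ez_e^2\big).$$
The restriction of $F$ to $M$ has a critical point at $0$, with Hessian
$$\langle\nu,\mathrm{II}(w,w)\rangle+|w|^2+\sum_{e\notin\operatorname{supp}v}w_e^2.$$
This form is positive semidefinite. Its kernel is $\mathbb Rv$, because a second independent kernel vector could be combined with $v$ to reduce the support.

Since $\sum_iv_{is}=0$ for each $s$, some level $s^*$ has two nonzero entries. Relabel the firms so that $v_{1s^*}v_{2s^*}\ne0$, and write $x=z_{1s^*}$ and $y=z_{2s^*}$.

**Step 2: A curve of optima.** Complete $x$ to analytic coordinates $(x,\zeta)$ on $M$ near $0$. The Hessian of $F$ in $\zeta$ is positive definite. By the implicit function theorem, $\partial_\zeta F=0$ defines an analytic curve $\gamma(x)$ in $M$. (If $\dim M=1$, this curve is $M$ itself.) Differentiating the defining equation gives $\gamma'(0)=v/v_{1s^*}$.

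Set $g(x)=F(\gamma(x))$ and $Y(x)=y(\gamma(x))$. Then
$$g(0)=g'(0)=g''(0)=0,\qquad Y(0)=0,\qquad Y'(0)\ne0.$$
Taylor's theorem in $\zeta$ gives a $c_0>0$ such that, on $M$ near $0$,
$$F(z)-g(x)\ge c_0\,(y-Y(x))^2.\tag{8}$$

Choose $\eta>0$ so small that, with $\Omega=[-2\eta,2\eta]^{nm}$:

- $M\cap\Omega$ is compact and satisfies (8);
- $g$ and $Y$ are analytic near $[-2\eta,2\eta]$, and $|g''|\le1/4$ on that interval;
- for each $i$, the $m$ intervals $[\bar q_{is}-2\eta,\bar q_{is}+2\eta]$ are disjoint.

The last condition can be met because $\bar q_{is}$ increases strictly with $s$. Finally, choose $\ell>0$ such that every value in $[0,\ell]$ equals $Y(x)$ for some $x$ with $\gamma(x)\in[-\eta,\eta]^{nm}$.

**Step 3: Offsetting perturbations.** Fix a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and $0$ outside $(-\frac12,\frac12)$. For an integer $N\ge1$, put $\tau=\ell/N$. For $\alpha\in[0,1]^N$, define
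$$J_\alpha(t)=\delta\tau^2\sum_{l=1}^N\alpha_l\,\chi(t/\tau-l),\qquad P(t)=8\delta\tau^2\sin^2(\pi t/\tau).$$
For $\alpha,\beta\in[0,1]^N$ and $z\in\Omega$, let
$$G_{\alpha\beta}(z)=F(z)-g(x)+P(Y(x))-J_\alpha(Y(x))+J_\beta(y).$$
This has the form $\sum_ef_e(z_e)$ with $f_e(0)=0$. Only $f_{1s^*}$ depends on $\alpha$, and only $f_{2s^*}$ depends on $\beta$.

The functions $P$ and $J_\alpha$, with their first two derivatives, are $O(\delta)$ uniformly in $N$ and $\alpha$. Fix $\delta\in(0,c_0/64]$ so small that $\frac12\le f_e''\le3$ for all $e,N,\alpha,\beta$. Let $K_0$ be a uniform bound on $|f_e|$ and $|f_e'|$.

We claim that
$$G_{\alpha\alpha}\ge0\quad\text{on }M\cap\Omega.\tag{9}$$
Always $|J_\alpha(y)-J_\alpha(Y(x))|\le\delta\tau^2$, and the remaining terms $F-g$ and $P$ are nonnegative. There are three cases.

- If $|y-Y(x)|\ge\tau/8$, then (8) contributes at least $\delta\tau^2$.
- If $Y(x)$ is at distance at least $\tau/8$ from $\tau\mathbb Z$, then $P$ contributes at least $8\sin^2(\pi/8)\,\delta\tau^2>\delta\tau^2$.
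- Otherwise $y$ and $Y(x)$ lie within $\tau/4$ of the same multiple of $\tau$, so $J_\alpha(y)=J_\alpha(Y(x))$.

This proves (9). For $l=1,\dots,N$, choose $z^l\in[-\eta,\eta]^{nm}$ on the curve $\gamma$ with $y=l\tau$. Then
$$G_{\alpha\beta}(0)=0,\qquad G_{\alpha\beta}(z^l)=\delta\tau^2(\beta_l-\alpha_l).\tag{10}$$

**Step 4: The cost functions.** Add $K(|t|-\eta)_+^2$ to each $f_e(t)$, where $K\eta^2=(nm+1)K_0$, and keep the same notation. This preserves (9) and (10), and gives $f_e(\pm2\eta)\ge nmK_0$.

Set $C_i(0)=0$ and
$$C_i'(\bar q_{is}+t)=\lambda_s+f_{is}'(t)/\mu_s\qquad(|t|\le2\eta).$$
Interpolate $C_i'$ linearly between these intervals, and give it slope one on the two tails. Take the increments $\lambda_{s+1}-\lambda_s$ so large that $C_i'$ rises by at least one across every gap. Then add a common constant to all $\lambda_s$ so that $C_i'(0)\ge0$.

These choices can be made independently of $N,\alpha,\beta$. All the resulting costs therefore lie in a single class $\mathcal C_\Lambda$. Firm 1 has a cost $C_1^\alpha$, firm 2 has a cost $C_2^\beta$, and the other costs are fixed. Call this profile $(\alpha,\beta)$.

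Extend each $f_{is}$ to $\mathbb R$ by the convex function
$$f_{is}(t)=\mu_s\big[C_i(\bar q_{is}+t)-C_i(\bar q_{is})-\lambda_st\big].$$
Since $\sum_iz_{is}=0$, we have $\Phi(q)-\Phi(\bar q)=G_{\alpha\beta}(z)$ on all of $M$.

By convexity and $f_e(0)=0$, each $f_e$ is at least $nmK_0$ outside $[-2\eta,2\eta]$. Inside that interval it is at least $-K_0$. Hence $G_{\alpha\beta}\ge0$ outside $\Omega$. It follows that (9) holds on all of $M$. It also follows that every profile $(\alpha,\beta)$ attains its optimum, in the compact set $M\cap\Omega$.

**Step 5: Exchanging costs.** Suppose one message profile of an $\varepsilon$-efficient mechanism is an equilibrium for both $(\alpha,\alpha)$ and $(\beta,\beta)$. Acceptance depends only on a firm's own cost, so it is also an equilibrium for $(\alpha,\beta)$ and $(\beta,\alpha)$.

Let $z$ be its dispatch. After exchanging $\alpha$ and $\beta$ if necessary, choose $l$ with $\alpha_l-\beta_l=\|\alpha-\beta\|_\infty$. Comparing $z$ with $z^l$ and with $0$, we get from (10)
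$$G_{\alpha\beta}(z)\le\varepsilon-\delta\tau^2\|\alpha-\beta\|_\infty,\qquad G_{\beta\alpha}(z)\le\varepsilon.$$
On the other hand, $G_{\alpha\beta}+G_{\beta\alpha}=G_{\alpha\alpha}+G_{\beta\beta}\ge0$ on $M$. Therefore
$$\|\alpha-\beta\|_\infty\le\frac{2\varepsilon N^2}{\delta\ell^2}.\tag{11}$$

Take the largest $N$ with $N<\ell\sqrt{\delta/(2\varepsilon)}$. By (11), the $2^N$ profiles $(\alpha,\alpha)$ with $\alpha\in\{0,1\}^N$ have disjoint, nonempty sets of equilibria. This proves the lower bound in (a).

For (b), fix any $N$. The family of costs is tame jointly in $\alpha$ and the quantity, since it is built from finitely many polynomial and restricted analytic pieces. The Nash equilibria of a tame game at $(\alpha,\alpha)$ thus form a tame correspondence. If the game is efficient, (T3) gives a tame selection $[0,1]^N\to X$, which is injective by (11) with $\varepsilon=0$. So $\dim X\ge N$ for every $N$, which is impossible.

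**Step 6: The matching upper bound.** Every dispatch that costs no more than the equal split lies in $[-R,R]^{nm}$, where $R$ depends only on $n$, $\mu$ and $\Lambda$. By [16], functions on $[-R,R]$ with uniform bounds on their values, their derivatives and the Lipschitz constants of their derivatives admit an $\varepsilon$-net of size $2^{O(\varepsilon^{-1/2})}$ in the supremum norm.

Let a message profile name one element of an $\varepsilon/(3n)$-net for each firm. A firm accepts if its element is within $\varepsilon/(3n)$ of its cost. The outcome minimizes the named social cost over $M\cap[-R,R]^{nm}$ to within $\varepsilon/3$. This mechanism is $\varepsilon$-efficient and uses $O(\varepsilon^{-1/2})$ bits. $\square$

Combining the theorem with Proposition 4.3 gives the barrier.

**Corollary 4.5.** *Let $n\ge3$ and let the format be analytic, tame and not affine. There is an $m_0$ such that the conclusions of Theorem 4.4 hold for every finitely supported $\mu$ with at least $m_0$ demand levels.*

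The number of levels stays fixed as $\varepsilon\to0$. If the market could dispatch each level freely, rounded prices and quantities would certify near-optimality with $O(\log(1/\varepsilon))$ bits, as in (4). The exponential gap is therefore caused by the format.

### 4.3 Demand with Infinite Support

Step 4 shapes the costs separately near each demand level, which requires finite support. For infinite support we prove a different statement. It covers fewer mechanisms, but it excludes even one efficient equilibrium.

Let $\mathcal B$ be the Banach space of $C^2$ functions with $C(0)=0$ and finite norm $|C'(0)|+\sup|C''|$. Let $\mathcal U\subseteq\mathcal B^n$ be the open set of profiles with $C_i'(0)>0$ and $\inf C_i''>0$. A subset is *residual* if it contains a countable intersection of open dense sets. By Baire's theorem, residual subsets of $\mathcal U$ are dense.

**Theorem 4.6.** *Let $n\ge3$ and let $\mu$ have infinite support. Let the format be analytic and not affine, with $\dim V_\theta=k$ for all $\theta$. Suppose firms submit only their bids and receive expected payments $t_i(\boldsymbol\theta)$ of class $C^2$. Then, for a residual set of cost profiles in some nonempty open subset of $\mathcal U$, no Nash equilibrium is efficient.*

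*Proof:* **Step 1: Excluding affine dispatches.** Choose $\boldsymbol\theta^*$ whose dispatch $q^*$ is not affine in $d$. An analytic function that vanishes on the support of $\mu$ vanishes on $D$. So $q^*$ has positive $L^2(\mu)$ distance from the affine functions.

Choose $C^*\in\mathcal U$ with $C_i^{*\prime}=S(\theta_i^*,\cdot)^{-1}+\lambda$ on a compact interval containing $q_i^*(\operatorname{supp}\mu)$, where $\lambda$ is a large common constant. At $q^*$, marginal costs agree at every demand in the support. Strong convexity then gives constants $c,c'>0$ such that every affine dispatch $q$ satisfies
$$\Phi(q)-\Phi(q^*)\ge c\|q-q^*\|^2\ge c'(1+\|q\|^2).$$
Perturbing the costs by $\kappa$ in norm changes the left side by $O(\kappa)(1+\|q\|^2)$. Hence no affine dispatch is efficient for costs in a neighborhood of $C^*$.

**Step 2: An effect that a firm cannot reproduce.** Fix any $\boldsymbol\theta$ with a non-affine dispatch, and write $\tilde V_i=V_{\theta_i}\circ p$. We claim that
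$$\omega_j\tilde V_i\not\subseteq(1-\omega_j)\tilde V_j\quad\text{for some }i\ne j.$$
Otherwise all these inclusions hold, and they are equalities by dimension. For any two firms $i,i'$, a third firm $j$ then shows that $\tilde V_i=\tilde V_{i'}$. Multiplication by $\omega_j/(1-\omega_j)$ preserves this common nonzero space. By the Cayley–Hamilton theorem, that function satisfies a nonzero polynomial equation, so it is constant. Thus every $\omega_j$ is constant, a contradiction.

By (1), there is therefore a direction $\xi$ in the bid of firm $i$ with $\partial_\xi q_j\notin(1-\omega_j)\tilde V_j$.

**Step 3: Counting equations.** An efficient Nash equilibrium satisfies the $nk+1$ equations
$$\mathbb E\big[C_l'(q_l)\nabla_{\theta_l}q_l\big]=\nabla_{\theta_l}t_l\quad(l=1,\dots,n),\qquad\sum_l\mathbb E\big[C_l'(q_l)\,\partial_\xi q_l\big]=0.$$
Write them as $H(\boldsymbol\theta)C=h(\boldsymbol\theta)$, where $H(\boldsymbol\theta):\mathcal B^n\to\mathbb R^{nk+1}$ is linear.

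The map $H(\boldsymbol\theta)$ is onto. To see this, take a linear relation among its rows, with coefficient $c$ on the last row. For each $l$ it gives a $w_l\in(1-\omega_l)\tilde V_l$ such that $w_l+c\,\partial_\xi q_l$ is orthogonal to $C'(q_l)$ for all $C\in\mathcal B$. Since $q_l$ is strictly increasing, these test functions are dense in $L^2(\mu)$. Thus $w_l+c\,\partial_\xi q_l=0$ on $D$. Taking $l=j$ gives $c=0$. The other coefficients then vanish because $\dim V_{\theta_l}=k$.

Consequently $H$ is invertible on some $(nk+1)$-dimensional subspace $E\subseteq\mathcal B^n$, throughout a compact neighborhood $K$ of $\boldsymbol\theta$. Fix any $C$. The perturbations in $E$ that make the equations solvable in $K$ form the image of $K$ under the $C^1$ map $(H|_E)^{-1}(h-HC)$. Since $K\subseteq\mathbb R^{nk}$, this image has measure zero in $E$.

The cost profiles that solve the equations somewhere in $K$ therefore form a closed set with empty interior. Countably many such neighborhoods cover all bid profiles with non-affine dispatch. So, for a residual set of costs, every efficient Nash equilibrium has an affine dispatch. Step 1 completes the proof. $\square$

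## 5. Case Studies

### 5.1 Piecewise Linear Offers

Fix prices $0=P_0<P_1<\dots<P_k=\infty$. A *$k$-segment offer* is a continuous supply function that starts at zero and has a freely chosen positive slope on each interval $(P_{l-1},P_l)$. One segment gives linear bidding. For $k\ge2$ the format is tame but not analytic, so we find a curved point directly.

**Corollary 5.1.** *For $k$-segment offers with $k\ge2$ and $n\ge3$, the conclusions of Theorem 4.4 hold for every finitely supported $\mu$ with at least $2k-1$ demand levels.*

*Proof:* On each segment, the firms' relative slopes determine their shares of additional demand. The total slope determines how much demand the segment covers. The dispatches are therefore exactly
$$q(d)=c_0d+\sum_{l=1}^{k-1}c_l\,(d-\kappa_l)_+,\qquad0<\kappa_1<\dots<\kappa_{k-1}.$$
Here the entries of $c_0\in\mathbb R^n$ sum to one, the entries of every other $c_l$ sum to zero, and all partial sums $c_0+\dots+c_l$ are positive.

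Choose $\bar q$ with $c_l\ne0$ and $\kappa_l\in(d_{2l-1},d_{2l})$. Put $d_0=0$, and consider the second divided differences of $q$ on the triples $(d_{s-1},d_s,d_{s+1})$ for $s=1,\dots,2k-2$. A knot contributes to the $s$th difference only if it lies in $(d_{s-1},d_{s+1})$. At $\bar q$ exactly one knot contributes to each difference. All the differences are thus nonzero at $\bar q$ and at nearby points.

One knot contributes to at most two consecutive differences, and there are only $k-1$ knots. Hence every point of $M$ near $\bar q$ also has $\kappa_l\in(d_{2l-1},d_{2l})$. For such points,
$$q(d_s)=c_0d_s+\sum_{l\ge1:\,2l\le s}(c_ld_s-e_l),\qquad e_l:=\kappa_lc_l.$$
The right side is an injective linear function of $(c_0,(c_l,e_l)_l)$. Indeed, $q(d_1)$ determines $c_0$, and then $q(d_{2l})$ and $q(d_{2l+1})$ determine $c_l$ and $e_l$.

Near $\bar q$, the set $M$ is therefore linearly equivalent to an open part of the product of an affine space with $k-1$ copies of the analytic manifold
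$$\{(c,\kappa c):c\in\mathbf 1^\perp\setminus\{0\},\ \kappa\in\mathbb R\}.$$
Since $n\ge3$, some $w\in\mathbf 1^\perp$ is not parallel to $c$. The mixed second derivative in $\kappa$ and in the direction $w$ is $(0,w)$. Tangent vectors with zero first component are multiples of $(0,c)$, so $(0,w)$ is not tangent. Thus $\bar q$ is curved. $\square$

In particular, one extra segment suffices for the lower bound with three firms and three demand levels.

### 5.2 Smooth Formats

The formats $S=\theta_1p+\theta_2p^2$ and $S=\log(1+\theta p)$, with positive parameters and $I=D=(0,\infty)$, are analytic and tame. They have no redundant parameters. Neither is affine, because each contains two bids whose slopes are not proportional. With $n\ge3$, Corollary 4.5 and Theorem 4.6 apply to both.

The second format corresponds to declared marginal costs $(e^q-1)/\theta$. It is a supply-side analogue of the scalar families for which [5, 6] obtain efficiency without uncertainty.

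### 5.3 Two Firms

The assumption $n\ge3$ cannot be dropped from Theorem 4.1 or Corollary 4.5. Take $n=2$ and $S(\theta,p)=\sqrt{p+\theta}$, with $\Theta=(0,1)$, $I=(0,\infty)$ and $D=(2,\infty)$. Writing $x=\theta_1-\theta_2$, we have $q_1^2-q_2^2=x$, so
$$q_1=\frac d2+\frac x{2d},\qquad q_2=\frac d2-\frac x{2d},\qquad x\in(-1,1).$$
The format is not affine, yet its dispatches form a line segment. The social cost is convex in $x$, with a Lipschitz derivative. A near-optimal $x$ and the two firms' expected cost derivatives at $x$, all rounded to $O(\varepsilon)$, certify $\varepsilon$-efficiency with $O(\log(1/\varepsilon))$ bits.

## 6. Conclusion

We have examined how far efficiency recovery extends once a supply function must serve several demands. The formula of Lin, Wang and You continues to work for affine bids. With three or more firms and enough demand levels, finitely many in all, non-affine tame analytic formats and piecewise linear offers behave differently. For them, no mechanism improves by more than a constant factor on the number of bits needed to disclose the costs in full.

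These results measure each format against its own best dispatch. A richer format may have a cheaper optimum, so they do not imply that affine bids minimize cost. We have also not classified the proper subfamilies of affine bids. It remains open when the $\varepsilon^{-1/2}$ lower bound holds for demand with a density.
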